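# A direct proof of the local convergence rate of a gradient-flow interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moguerza and Prieto proposed a primal-dual interior-point method that combines its search directions along a gradient flow. Their main theorem states that the iterates converge superlinearly. It assumes smooth data, convergence to a second-order KKT point, regularity of all such points and bounded penalty parameters, and its proof requires a small sufficient-decrease constant.

We give a shorter, self-contained proof under these hypotheses, and show that the rate is in fact Q-quadratic. The key observation is that the barrier parameters are exponentially small in the error. The iteration can therefore be treated as Newton's method for the unperturbed optimality conditions, with no reference to the central path.

**Key words.** primal-dual methods – interior-point methods – gradient flows – line searches – rate of convergence

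## 1. Introduction

We study the rate of convergence of the algorithm of Moguerza and Prieto [7] for the problem

$$\min_x f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $w=(x,\lambda,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $L(x,\lambda)=f(x)-\lambda^Tc(x)$. Given a vector $\mu>0$ of barrier parameters, the algorithm computes a Newton direction for

$$F(w):=\big(\nabla_xL(x,\lambda)-z,\ c(x),\ Xz\big)=(0,0,\mu). \tag{2}$$

It then searches along a curve for a sufficient decrease of

$$L_A(x,\lambda;\mu,\rho)=L(x,\lambda)+\tfrac12\rho\|c(x)\|^2-\sum_i\mu_i\log x_i . \tag{3}$$

Local rates for primal-dual Newton iterations were established by El-Bakry et al. [3] and by Yamashita and Yabe [8]. The Newton estimate and the bounds on the steps to the boundary used below are standard tools from that work. The sharper form of the estimate, in terms of the primal error, is familiar from sequential quadratic programming; see Boggs and Tolle [2]. The search curve, and the fact that it ends at the Newton step, come from Behrman [1] and [7]. None of the standard local results shows that this search accepts the Newton step.

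Superlinear convergence is Theorem 1 of [7], and we know of no other proof of it. Following Gould et al. [5], the argument there compares the iterates with exact solutions of the barrier problems. It takes $\mu_k\to0$ from [6], compares the primal and primal-dual barrier Hessians, and ends with a case analysis on the size of $\mu_{k-1}$.

Our proof needs none of these steps. We read off from the update rule that $\log(1/\mu_i)$ is of the order of the inverse square of the smallest error so far. Thus $\mu$ is negligible in the Newton equations, and one scalar inequality controls the logarithms in (3). Once the smallest error drops by a large enough factor, the Newton step is accepted. That step produces another such drop, and quadratic convergence follows by induction.

It remains to show that a first drop occurs (Lemma 6). This replaces a step of [7] that cannot be retained: the limit $X_k^{-1}\mu_k-z_k\to0$ is inferred there from the convergence of the iterates, but we shall see that it fails whenever a bound is active.

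Sections 2 and 3 describe the algorithm near a solution. Section 4 contains the assumptions and the proof, and Section 5 concludes.

## 2. The interior-point iteration

The algorithm starts with $x_0,z_0,\mu_0>0$. Norms are Euclidean, $\nu_k=\|\mu_k\|$, and the iteration index $k$ is omitted when possible.

### 2.1. Computing the directions

Let $A=\nabla c(x)$, $H=\nabla_{xx}L(x,\lambda-\rho c(x))$ and $G=H+X^{-1}Z$. As in the analysis in [7], when $G$ is positive definite on $\ker A$ it is not modified and no direction of negative curvature is generated. By Lemma 1 this holds for all large $k$, so we describe only this case.

The direction $\Delta w=(d,d_\lambda,d_z)$ solves

$$\begin{pmatrix}H&-A^T&-I\\ A&0&0\\ Z&0&X\end{pmatrix}\Delta w=-F(w)+(0,0,\mu). \tag{4}$$

The last block of this system reads

$$z_id_i+x_i(d_z)_i+x_iz_i=\mu_i. \tag{5}$$

Set $\bar\lambda=\lambda+d_\lambda$, $\bar\rho=\rho_{k+1}$ and $\Psi=L_A(\cdot,\bar\lambda;\mu,\bar\rho)$. The second search direction is $g=\nabla\Psi(x)$. From (4),

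$$g=\nabla f-A^T(\bar\lambda-\bar\rho c)-X^{-1}\mu=-Qd,\qquad Q=G+\bar\rho A^TA. \tag{6}$$

### 2.2. Updating the barrier parameters

At the iterate $w_k$, let $y=Xz$, $r=\|F(w)+(\rho A^Tc,0,0)\|$ and $\theta=\min(r,r^2)$. Then

$$\mu_{k,i}=\min\Big\{\mu_{k-1,i},\ \min\big(\tfrac14,e^{-1/\theta}\big)M_i\Big\},\qquad M_i=\max\Big\{\frac{\theta y_i}{\|y\|^2},\ \frac1n\sum_jy_j\Big\}. \tag{7}$$

In particular, each component of $\mu_k$ is positive and nonincreasing in $k$.

## 3. The new iterate

### 3.1. Computing the primal step

Let the columns of $B$ be an orthonormal basis of $\operatorname{span}\{d,g\}$, and let $\tilde H=B^TQB$. The penalty parameter $\bar\rho$ is chosen so that

$$\delta:=\lambda_{\min}(\tilde H)\ge\beta, \tag{8}$$

where $\beta>0$ is fixed. The search curve is

$$\gamma(t)=B\tilde H^{-1}\big(e^{-t\tilde H}-I\big)B^Tg,\qquad 0<t\le\infty.$$

Positivity is preserved by the step lengths

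$$\alpha(v,h)=\max\{a\in(0,1]:\ v+ah\ge(1-\tau)v\},\qquad \tau=\max(0.995,\,1-\nu). \tag{9}$$

For $j=0,1,\dots$, the trial vector is $\gamma=\gamma(t)$ with $1-e^{-\delta t}=2^{-j}$. The new point is $x_{k+1}=x+\alpha(x,\gamma)\gamma$ for the first $j$ such that

$$\Psi\big(x+\alpha(x,\gamma)\gamma\big)\le\Psi(x)-\sigma\,2^{-j}\delta^{-1}\min(\|g\|^2,\|d\|^2), \tag{10}$$

where $\sigma\in(0,1)$ is fixed. We call the iteration *full* if $j=0$ is accepted. If $d=0$, then $g=0$ and the zero step is full.

### 3.2. Updating the multipliers

The bound multipliers become $z_{k+1}=z+\alpha(z,d_z)d_z$. If the iteration is full and $\alpha(x,d)\ge0.95$, then $\lambda_{k+1}=\bar\lambda$.

Otherwise [7] uses the least-squares estimate at the accepted point, without displaying a formula. We take this to be the usual primal-dual estimate, which minimizes $\|\nabla_xL(x_{k+1},\lambda)-\hat z\|$ over $\lambda$. The proof allows both $\hat z=z_k$ and $\hat z=z_{k+1}$.

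## 4. Convergence properties

At a KKT point, call $i$ *active* if $x_i=0$, and let $N$ be the space of vectors in $\ker\nabla c(x)$ whose active components vanish. The point is a *second-order* KKT point if $\nabla_{xx}L$ is positive semidefinite on $N$. We assume the following.

- **A.1** The iterates $w_k$ converge to a second-order KKT point $w^*$ of (1).
- **A.2** The functions $f$ and $c$ are three times continuously differentiable near $x^*$.
- **A.3** At every second-order KKT point, $\nabla c$ has full row rank, $x+z>0$, and $\nabla_{xx}L$ is positive definite on $N$.
- **A.4** The sequence $\rho_k$ is bounded.
- **A.5** The constants in (8) and (10) satisfy $\sigma<\beta^2/2$.

The first four are Assumptions A.2m and A.5–A.9 of [7]. The last relaxes the condition $\sigma\le0.45\beta^2$ of Lemma 6 in [7], on which the theorem there relies. The constant $1/2$ is the natural limit: for $f=\frac12(x-1)^2$ with no equality constraints, $\beta=1$ and $\sigma>1/2$, the test (10) rejects every nonzero Newton step near the solution.

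All statements below concern sufficiently large $k$. We write $a\lesssim b$ if $a\le Cb$ with $C>0$ independent of the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$. Define

$$\epsilon_k=\|w_k-w^*\|,\qquad E_k=\min_{j\le k}\epsilon_j,\qquad u_k=\|x_k-x^*\|+\nu_k .$$

These quantities are positive, since $x_k,z_k,\mu_k>0$. We begin with the standard estimate for the Newton direction.

**Lemma 1.** *The matrices $G$ are uniformly positive definite on $\ker A$. Moreover, $\theta\asymp\epsilon^2$ and*

$$\|w+\Delta w-w^*\|\lesssim\epsilon\|x-x^*\|+\nu. \tag{11}$$

*Proof.* Let $H^*=\nabla_{xx}L(x^*,\lambda^*)$. Suppose that unit vectors $v_k\in\ker A_k$ satisfy $v_k^TG_kv_k\le o(1)$ along a subsequence. Since $z_i/x_i\to\infty$ for active $i$, any limit point $v$ lies in $N$ and has $v^TH^*v\le0$. This contradicts A.3.

Next we show that $F'(w^*)$ is nonsingular, adapting the classical argument in [4]. Let $F'(w^*)(a,b,h)=0$. Strict complementarity gives $a\in N$ and $h_i=0$ for inactive $i$. Hence $a^TH^*a=a^Th=0$, so $a=0$, and $F$ vanishes on the line $w^*+t(0,b,h)$.

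If $h\ne0$, move along this line in a direction in which some active multiplier decreases. Stop as soon as an active multiplier vanishes or $\nabla_{xx}L$ ceases to be positive definite on $N$. The resulting second-order KKT point violates A.3. Thus $h=0$, and $b=0$ by the rank condition.

It follows that $\|F(w)\|\asymp\epsilon$. Also $r\asymp\|F(w)\|$, because the two vectors differ by $O(\|c\|)$ and both contain $c$ as a block. Hence $\theta\asymp\epsilon^2$.

The matrix $J$ in (4) differs from $F'(w)$ only in its first diagonal block, and by $O(\epsilon)$, so $J^{-1}$ is bounded. Since $F$ is affine in $(\lambda,z)$, Taylor's formula gives $J(w-w^*)-F(w)=O(\epsilon\|x-x^*\|)$. Adding (4) yields (11). □

We need only the following facts about the curve.

**Lemma 2.** *Every trial vector satisfies*

$$\gamma=pd-qg,\qquad p,q\ge0,\qquad \|\gamma\|\le\|d\|,\qquad q\|g\|^2\le-g^Td .$$

*The first trial vector is $d$, and for the others $p\le1/2$.*

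*Proof.* By (6), $B^Tg=-\tilde HB^Td$. Hence $\gamma=B\varphi(\tilde H)B^Td$ with $\varphi(s)=1-e^{-ts}$, and $\gamma=d$ for $t=\infty$.

For finite $t$, the function $\varphi$ is concave and increasing, with $\varphi(0)=0$. On the at most two eigenvalues of $\tilde H$ it therefore agrees with a function $p+qs$ having $p,q\ge0$. This gives $\gamma=pd-qg$ and $p\le\varphi(\delta)=2^{-j}$. Finally, $0\le\varphi\le1$ and $g^Td\le0$ imply $\|\gamma\|\le\|d\|$ and $q\|g\|^2\le-g^T\gamma\le-g^Td$. □

The central estimate determines the size of the barrier parameters.

**Lemma 3.** *For every $i$,*

$$\min(x_{k,i},z_{k,i})\gtrsim\nu_{k-1}\mu_{k-1,i}\ge\nu_k\mu_{k,i},\qquad \log(1/\mu_{k,i})\asymp E_k^{-2}. \tag{12}$$

*In particular, $\nu_k^a=o(E_k^2)$ for every fixed $a>0$.*

*Proof.* By (11), $\Delta w$ is bounded. So there is $K\ge1$ bounding $z_i$, $|x_i+d_i|$, $|z_i+(d_z)_i|$ and, by (6), $|g_i+\mu_i/x_i|$. From these bounds and (5),

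$$x_i\le\frac{\mu_i}{2K}\quad\Longrightarrow\quad d_i\ge\frac{\mu_i}{2K}\quad\text{and}\quad -g_i\ge\frac{\mu_i}{2x_i}\ge1. \tag{13}$$

By Lemma 2, such an $x_i$ does not decrease. Likewise, $z_i\le\mu_i/(2K)$ implies $(d_z)_i>0$. Thus a component of $x$ or $z$ can decrease only from a value above $\mu_i/(2K)$. By (9), its new value is then at least $(1-\tau)\mu_i/(2K)\gtrsim\nu\mu_i$. Since $\mu_k$ is nonincreasing, the first claim follows by induction.

Strict complementarity now gives $y_i\gtrsim\mu_i^2$. From the definition of $M_i$, and since $\theta,y\to0$,

$$M_iy_i\le1,\qquad M_i^3\ge\frac{\theta y_i}{\|y\|^2}\Big(\frac1n\sum_jy_j\Big)^2\ge\frac{\theta y_i}{n^2}.$$

The first inequality and (7) give $\mu_i^3\lesssim\mu_iy_i\le e^{-1/\theta}$ in every iteration. Hence $\mu_{k,i}\to0$ and, by monotonicity, $\log(1/\mu_{k,i})\gtrsim E_k^{-2}$.

Whenever (7) strictly reduces $\mu_i$, the second inequality gives

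$$\mu_i^3=e^{-3/\theta}M_i^3\gtrsim\theta e^{-3/\theta}\mu_i^2,$$

and so $\log(1/\mu_i)\lesssim\epsilon^{-2}$. Applying this to the last reduction at or before $k$ yields $\log(1/\mu_{k,i})\lesssim E_k^{-2}$. □

Consequently, a full iteration squares the error, and the other iterations do little harm.

**Lemma 4.** *In a full iteration, $\epsilon_{k+1}\lesssim\epsilon_ku_k+\nu_k\lesssim\epsilon_k^2$. In every iteration, $u_{k+1}\lesssim u_k$ and $\epsilon_{k+2}\lesssim u_k$.*

*Proof.* From (11) and $\nu=o(\epsilon^2)$,

$$\|d\|+\nu\asymp u\lesssim\epsilon,\qquad \|d_z\|\lesssim\epsilon. \tag{14}$$

Dividing (5) by $x_iz_i$ gives $d_i/x_i+(d_z)_i/z_i>-1$. The second ratio is $O(\epsilon)$ for active $i$, and the first is $O(u)$ for inactive $i$. Hence, for all $i$,

$$d_i\ge-(1+O(\epsilon))x_i,\qquad (d_z)_i\ge-(1+O(u))z_i. \tag{15}$$

By (9), $1-\alpha(x,d)\lesssim\epsilon$ and $1-\alpha(z,d_z)\lesssim u$. A full iteration therefore has $\lambda_{k+1}=\bar\lambda$ and $w_{k+1}=w+\Delta w+O(\epsilon u)$. Now (11) gives the first claim.

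In any iteration the same estimates give $\|z_{k+1}-z^*\|+\|\bar\lambda-\lambda^*\|\lesssim u_k$, while $\|\gamma\|\le\|d\|$ gives $u_{k+1}\lesssim u_k$. By the rank condition, the least-squares estimate is a locally Lipschitz function of $(x,\hat z)$, equal to $\lambda^*$ at $(x^*,z^*)$. So every block of $w_{k+2}-w^*$ is $O(u_k)$. □

We turn to the descent test. The indices of the components that are unusually close to their bounds form the set

$$S_k=\{i:\ x_{k,i}\le\mu_{k,i}^{7/4}\}.$$

**Lemma 5.** *If iteration $k$ is not full, then $\min_ix_{k,i}<\nu_k^{1/3}$. If in addition $S_k=\emptyset$, then $u_k\lesssim\nu_k^{1/9}$.*

*Proof.* Let $\alpha=\alpha(x,d)$, which tends to $1$, and let $\xi_i=\alpha d_i/x_i\ge\nu-1$. Between $x$ and $x+\alpha d$, the Hessian of the nonlogarithmic part of $\Psi$ is $Q-X^{-1}Z+o(1)$. Discarding the negative term $-X^{-1}Z$ and using (6), we obtain

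$$\Psi(x+\alpha d)-\Psi(x)\le-\big(\alpha-\tfrac12\alpha^2\big)d^TQd+o(\|d\|^2)+R,$$

where $R=\sum_i\mu_i\big(\xi_i-\log(1+\xi_i)\big)$. By (8), $d^TQd\ge\beta\|d\|^2$, and (10) asks for a decrease of at most $(\sigma/\beta)\|d\|^2$. Since $\sigma/\beta<\beta/2$, rejection implies

$$0<\|d\|^2\lesssim R\le4\log(1/\nu)\sum_i\mu_i\min(|\xi_i|,\xi_i^2). \tag{16}$$

The last inequality holds because $\xi-\log(1+\xi)$ is at most $\log(1/\nu)$ on $[\nu-1,-\frac12]$, at most $\xi^2$ on $[-\frac12,\frac12]$, and at most $\xi$ beyond.

If all $x_i\ge\nu^{1/3}$, the right-hand side of (16) is at most $4\nu^{1/3}\log(1/\nu)\|d\|^2=o(\|d\|^2)$. This contradiction proves the first claim.

For the second claim we use

$$|d_i|\lesssim x_i+\mu_i, \tag{17}$$

which follows from (5) for active $i$ and is trivial otherwise. If $S_k=\emptyset$, then $\mu_i|\xi_i|\lesssim\mu_i+\mu_i^2/x_i\lesssim\nu^{1/4}$. Hence (16) gives $\|d\|\lesssim\nu^{1/9}$, and (14) completes the proof. □

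The last lemma provides the drop in the error that starts the induction.

**Lemma 6.** $\liminf_{k\to\infty}E_k/E_{k-1}=0$.

*Proof.* Call iteration $k$ *stalled* if it is not full and $S_k\ne\emptyset$. By (6), (12) and (17), in every iteration

$$g_j\le K,\qquad |g_j|\lesssim1+\mu_j/x_j\lesssim1/\nu,\qquad |g_jd_j|\lesssim1. \tag{18}$$

*(i) In a stalled iteration, $S_{k+1}\subseteq S_k$.* Applying (13) to an index in $S_k$ gives $\|g\|\ge\frac12\nu^{-3/4}$. Hence $q\lesssim\nu^{3/2}$, by Lemma 2 and (18). Using $p\le\frac12$, (15), $g_j\le K$ and (9), we get a constant $C$ such that, for every $j$,

$$x_{k+1,j}\ge\max\big(\tfrac13x_j-C\nu^{3/2},\ \nu x_j\big)\gtrsim x_j^{5/3}.$$

For the last step, use the first term if $x_j\ge6C\nu^{3/2}$ and the second otherwise. If $x_j$ decreases, then $x_j>\mu_j/(2K)$ by (13). So $x_{k+1,j}\gtrsim\mu_j^{5/3}$, and $j\notin S_{k+1}$ because $5/3<7/4$. If $x_j$ does not decrease, then $j$ cannot enter the set, since $\mu_j$ does not increase.

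*(ii) For every large $a$ there is a first nonstalled iteration $l\ge a$, and $u_l\lesssim\epsilon_a$.* If $a$ is not stalled, this follows from (14). Suppose that iterations $a,\dots,b$ are all stalled. By (i), some index $i$ belongs to all of $S_a,\dots,S_b$. In each of these iterations, (18) and (13) give

$$\|\gamma\|\lesssim p+q/\nu\le p+q/\mu_i\lesssim\gamma_i/\mu_i\le\gamma_i/\mu_{b,i}.$$

Multiply by the step lengths and sum over iterations $a,\dots,b-1$. The right-hand side telescopes, so

$$\|x_b-x_a\|\lesssim x_{b,i}/\mu_{b,i}\le\nu_b^{3/4}.$$

Also $0<\min_jx_{a,j}\le x_{b,i}\le\nu_b^{7/4}$, so $b$ cannot be arbitrarily large for a given $a$. Thus $l$ exists. Taking $b=l-1$, Lemmas 3 and 4 give $u_l\lesssim u_b\lesssim u_a+\nu_a^{3/4}\lesssim\epsilon_a$.

*(iii) Conclusion.* There are arbitrarily large $a$ with $\epsilon_a=E_a$. For such an $a$, take $l$ as in (ii). Applying (ii) to each starting index in $[a,l]$ gives $u_l\lesssim E_l$.

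If iteration $l$ is full, then $u_{l+1}\lesssim\epsilon_lu_l+\nu_l$ by Lemma 4. If not, then $S_l=\emptyset$, and $u_{l+1}\lesssim u_l\lesssim\nu_l^{1/9}$ by Lemmas 4 and 5. In both cases,

$$E_{l+3}\le\epsilon_{l+3}\lesssim u_{l+1}=o(E_l).$$

So the ratios $E_k/E_{k-1}$ cannot be bounded away from zero. □

We can now prove the main result.

**Theorem 1.** *Under A.1–A.5, all sufficiently late iterations of the algorithm of Sections 2 and 3 are full, and*

$$\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^2).$$

*In particular, $\|w_{k+1}-w^*\|=o(\|w_k-w^*\|)$.*

*Proof.* By (12), there are constants $K_1,K_2>0$ such that

$$\min_ix_{k,i}\ge\exp(-K_1/E_{k-1}^2),\qquad \nu_k^{1/3}\le\exp(-K_2/E_k^2).$$

Fix $\eta\in(0,1)$ with $\eta^2\le K_2/K_1$, and suppose that $E_k\le\eta E_{k-1}$ for some large $k$. Then $\epsilon_k=E_k$ and $\min_ix_{k,i}\ge\nu_k^{1/3}$. By Lemma 5 the iteration is full, so Lemma 4 gives

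$$E_{k+1}\le\epsilon_{k+1}\le C\epsilon_k^2\le\eta E_k .$$

The supposition therefore passes from $k$ to $k+1$. By Lemma 6 it holds for arbitrarily large $k$, and hence for all large $k$. □

The proof also shows that eventually $\mu_{k,i}/x_{k,i}\le\nu_k^{2/3}$. Thus $X_k^{-1}\mu_k-z_k\to-z^*$, which is nonzero whenever a bound is active, as claimed in Section 1.

## 5. Conclusions

Under A.1–A.5, the method of [7] eventually accepts its first trial step and converges Q-quadratically. This contains the superlinear convergence theorem of that paper.

The proof rests on the estimate $\log(1/\mu_{k,i})\asymp E_k^{-2}$ and uses no property of the solutions of the barrier problems. As in [7], convergence of the iterates and boundedness of the penalty parameters are hypotheses, and global convergence is not addressed.

## References

1. Behrman, W.: An efficient gradient flow method for unconstrained optimization. Ph.D. Thesis, Stanford University, 1998
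2. Boggs, P.T., Tolle, J.W.: Sequential quadratic programming. Acta Numerica **4**, 1–51 (1995)
3. El-Bakry, A.S., Tapia, R.A., Tsuchiya, T., Zhang, Y.: On the formulation and theory of the Newton interior-point method for nonlinear programming. J. Optim. Theory Appl. **89**, 507–541 (1996)
4. Fiacco, A.V., McCormick, G.P.: *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* SIAM, Philadelphia, 1990
5. Gould, N.I.M., Orban, D., Sartenaer, A., Toint, Ph.L.: Superlinear convergence of primal-dual interior point algorithms for nonlinear programming. SIAM J. Optim. **11**, 974–1002 (2001)
6. Moguerza, J.M., Prieto, F.J.: An augmented Lagrangian interior-point method using directions of negative curvature. Working Paper 00-36, Universidad Carlos III de Madrid, 2000; Math. Program. **95**, 573–616 (2003)
7. Moguerza, J.M., Prieto, F.J.: Combining search directions using gradient flows. Math. Program. **96**, 529–559 (2003)
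8. Yamashita, H., Yabe, H.: Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization. Math. Program. **75**, 377–397 (1996)
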